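# Distributed Adaptive Gaussian Mean Estimation with Unknown Covariance: When and How Much Interaction Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ machines, each holding $n$ observations from a $d$-dimensional Gaussian distribution with unknown covariance $\sigma_0^2I\preceq\Sigma\preceq I$. The minimax tradeoff between total communication and accuracy for the mean is determined up to universal constants. The centralized rate costs order $d+(d+1-n)_+\log(1/\sigma_0)$ bits per machine without interaction, and order $d$ with it. Interaction therefore helps only when $n\le d$.

If every message is limited to $b$ bits, the advantage of interaction can be polynomial in $1/\sigma_0$. For $n<d$ there is a sharp threshold at $b=(d-n)\log_2(1/\sigma_0)$. The price of forgoing interaction is a power of $1/\sigma_0$ below it, of order $\log\log(1/\sigma_0)$ at it, and bounded above it. The minimax rate is found for every $b$ unless $d-n\in\{1,2,3\}$, where the power below the threshold remains open.

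## 1. Introduction

Nuisance parameters play a special role in distributed estimation. The sample mean is efficient whatever the covariance, but a machine that must compress its data has to decide which digits are worth sending, and that decision depends on the covariance.

Cai and Wei (2022) exhibited this effect for one univariate Gaussian observation per machine, with unknown standard deviation $\sigma\ge\sigma_0$. The centralized rate then requires order $\log(1/\sigma_0)$ bits per machine if the machines act separately, and a constant number on average if they interact. They called for a broader understanding of how communication, accuracy, adaptation and the type of protocol are related.

This paper addresses that question for the full Gaussian model, with arbitrary dimension and local sample size. The model has three phases, $n>d$, $n=d$ and $n<d$. The example of Cai and Wei belongs to the middle one.

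### 1.1. Framework and protocols

Machine $i$ holds data $X_i$ and sends a transcript $Z_i\in\{0,1\}^{b_i}$, whose length $b_i\ge0$ is fixed in advance. All parties may use a random seed $\omega$ independent of the data. The central machine computes $\hat\theta$ from $(Z_1,\dots,Z_m,\omega)$.

- **Independent protocol.** $Z_i=\Pi_i(X_i,\omega)$.
- **Sequential protocol.** $Z_i=\Pi_i(X_i,Z_1,\dots,Z_{i-1},\omega)$.

We study both a *total budget* $\sum_i b_i\le B$ and a *bandwidth limit* $\max_i b_i\le b$.

### 1.2. Main results and our contribution

Let $L=\log_2(1/\sigma_0)$. Accuracy is measured by the worst-case ratio of mean squared error to that of the pooled sample mean. The precise definitions and conditions appear in Sections 2–4. Under a total budget, the minimax ratios are, up to universal constants,

$$
R_{ind}(B)\asymp 1+\frac{m\{d+(d+1-n)_+L\}}{B},\qquad R_{seq}(B)\asymp1+\frac{md}{B}. \tag{1}
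$$

Each additional local observation removes one dimension from the cost of adaptation. In the univariate problem, a second observation per machine removes the cost entirely.

Under a bandwidth limit, with $d$ and $n$ fixed, sequential protocols have a bounded ratio already at $b=1$. For independent protocols, with $k=d-n$,

$$
\bar R_{ind}(b)\asymp
\begin{cases}
1, & n>d,\\[2pt]
1+L/b, & n=d,\\[2pt]
\sigma_0^{-2}\,2^{-2b/k}+\log\Big(2+\dfrac{L}{1+(b-kL)_+}\Big), & n\le d-4.
\end{cases} \tag{2}
$$

The last line also holds for $k=1,2,3$ when $b\ge kL$. For these $k$ and $b<kL$, we prove upper and lower bounds that are both exponential in $kL-b$, with different exponents.

Consider, for example, one observation in $\mathbb R^5$ and one bit per machine. Interaction then reduces the risk by a factor of order $\sigma_0^{-2}$, compared with $\log(1/\sigma_0)$ on the line. Without interaction, the mean in a direction of variance about $\sigma_0^2$ is in the worst case estimated no better than if that variance were one.

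### 1.3. Related literature

The closest work is Cai and Wei (2022). For $n=d=1$ they found the cost of rate-optimal adaptation and proved the lower bound $\sqrt{mL/B}$, which (1) improves to the sharp $mL/B$. We follow them in using relative risk and in averaging information over noise levels.

Known isotropic covariance was treated by Zhang et al. (2013), Braverman et al. (2016) and Cai and Wei (2024). For one-bit scalar problems, Kumar and Vatedka (2025) showed that interaction can improve the asymptotic constant when the variance is unknown. Lau and Scarlett (2026) and Miao (2026) showed that it is unnecessary under a known moment bound. Their protocols, like our independent ones, use a preliminary estimate only for decoding. Separations between protocols are also known for block-sparse means (Acharya et al., 2022) and distribution-free learning of linear models (Dagan and Feldman, 2020).

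Several of our tools are borrowed.

- The use of Fisher information with the van Trees inequality, and Lemma 1, come from Barnes et al. (2020) and Barnes and Özgür (2021).
- Lemma 2 is a variant of de Bruijn's identity (Stam, 1959).
- Lemma 3 combines $L^2$ smoothing of the Radon transform (Natterer, 1986) with an inequality of the type due to Glaeser (1963). Bobkov et al. (2014) also bound Fisher information through smoothness.
- Our encoder is a form of the sampling scheme of Braverman and Rao (2014) and Li and Anantharam (2021). The device for shortening its messages is distributed simulation (Acharya et al., 2020).

### 1.4. Organization of the paper

Section 2 formulates the problem. Sections 3 and 4 treat independent and sequential protocols. Section 5 discusses what remains open, and Section 6 contains the proofs.

### 1.5. Notation and definitions

We write $\log$ for the base-2 logarithm and $|\cdot|$ for the Euclidean norm. For positive definite $S$, put

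$$
\|x\|_S^2=x^\top S^{-1}x,\qquad \mathcal E(x,S)=\{x':\|x'-x\|_S^2\le d\},\qquad S_\delta=S+\delta^2I.
$$

The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$. Throughout,

$$
q=(d+1-n)_+,\qquad k=d-n,\qquad \ell=\log(mnd/\sigma_0).
$$

The constants $c,C>0$ are universal, except in statements and proofs concerning bandwidth limits, where they may depend on $(d,n)$.

## 2. Problem Formulation

Each machine observes $n$ vectors, and all $mn$ vectors are i.i.d. $N(\theta,\Sigma)$. The parameter space is

$$
\mathcal P_{\sigma_0}=\{(\theta,\Sigma):\theta\in[-1,1]^d,\ \sigma_0^2I\preceq\Sigma\preceq I\}.
$$

We assume throughout that $\sigma_0\le(2d)^{-6}$. The relative risk of $\hat\theta$ is

$$
r(\hat\theta)=\sup_{(\theta,\Sigma)\in\mathcal P_{\sigma_0}}\ \sup_{v\ne0}\ \frac{\mathbb E\langle v,\hat\theta-\theta\rangle^2}{v^\top\Sigma v/(mn)}.
$$

An estimator is *rate-optimal adaptive* if $r(\hat\theta)$ is bounded by a constant. Let $R_{ind}(B)$ and $R_{seq}(B)$ be the infima of $r(\hat\theta)$ over the two classes of protocols with total budget $B$. Define $\bar R_{ind}(b)$ and $\bar R_{seq}(b)$ likewise under bandwidth limit $b$.

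An orthogonal transformation of the $n$ observations on a machine produces independent vectors

$$
V_0=\sqrt n\,\bar X\sim N(\mu,\Sigma),\qquad V_1,\dots,V_{n-1}\sim N(0,\Sigma),\qquad \mu=\sqrt n\,\theta.
$$

We work with these vectors and with $\hat\mu=\sqrt n\,\hat\theta$. The ratio in $r(\hat\theta)$ is then $m\,\mathbb E\langle v,\hat\mu-\mu\rangle^2/v^\top\Sigma v$.

## 3. Optimal Adaptive Estimation under Independent Protocols

### 3.1. Lower bound analysis

**Theorem 1.** *For all $m,n,d,B\ge1$,*
$$R_{ind}(B)\ge c\Big(1+\frac{m(d+qL)}{B}\Big).$$

**Theorem 2.** *Let $n<d$ and $\gamma=2/\max(k,4)$. For all $m,b\ge1$,*
$$
\bar R_{ind}(b)\ge c\Big\{2^{\gamma(kL-b)}+\log\Big(2+\frac{L}{1+(b-kL)_+}\Big)\Big\}.
$$

Both proofs use distributions concentrated within distance about $\sqrt t$ of a random affine subspace. If the subspace has dimension at least $n-1$, the local sample can be fitted exactly. A machine then cannot tell noise from a displacement of the subspace, and the conditional law of its transcript solves a heat equation in $t$. The entropy of the transcript bounds its Fisher information summed over all scales, which gives Theorem 1.

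For Theorem 2 the subspace is a hyperplane, and $k$ of its slope coordinates are undetermined by the local sample. Averaging over them shows that any $N$ values of the transcript carry little information at noise level $t$ unless $N\gtrsim t^{-k/2}$. This gives the first term. The second term comes from combining this bound with a Rényi-type entropy whose order varies with $t$.

### 3.2. Optimal estimator under independent protocols

We first describe the procedure for one group of $m'$ machines, with resolution $\delta\in[\sigma_0,1]$ and label length $b'$. The universal constants $\rho$ and $C_0$ are fixed in Lemma 5.

**Step 1: Preliminary estimation.** A separate set of machines supplies crude estimates $(\tilde\mu,\tilde\Sigma)$, as in Lemma 4. Unless $|\tilde\mu|\le2\sqrt{nd}$ and $\sigma_0^2I\preceq\tilde\Sigma\preceq2I$, they are reset to $(0,I)$. Only the central machine sees them.

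**Step 2: Generating transcripts.** Each machine in the group draws $\zeta\sim N(0,I)$ and computes

$$
V'=V_0+\delta\zeta,\qquad S=\delta^2I+\frac1d\sum_{j=1}^{d-q}V_jV_j^\top.
$$

The seed provides each machine with its own independent unit-rate Poisson process on $\mathbb R^d\times[0,\infty)$. Each point has a position, a time, and an independent uniform label in $\{0,1\}^{b'}$. The machine finds the earliest point whose position $U$ lies in $\mathcal E(V',S)$, and sends its label.

**Step 3: Estimation.** Given a guess $y$ of $\mu$, let $\hat U(y)$ be the position of the earliest point in $\mathcal E(y,\rho^2\tilde\Sigma_\delta)$ carrying the received label.

Put $J=\lfloor\log(m'+1)\rfloor$ and form disjoint batches of $2^j$ machines, $j=0,\dots,J-1$. Start from $y_0=\tilde\mu$. Let $\bar y_{j+1}$ be the average of $\hat U(y_j)$ over batch $j$. Let $y_{j+1}$ be its projection, in the norm $\|\cdot\|_{\tilde\Sigma_\delta}$, onto the unit ball of that norm centered at $\tilde\mu$. The output is $\hat\mu=\bar y_J$.

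*Tuning under a total budget.* Take $\delta=\sigma_0$, $b'=\lceil(C_0+1)d+qL\rceil$ and $m'=\lfloor\min(m,B/b')/2\rfloor$.

*Tuning under a bandwidth limit.* Take $b'=b+b_0$, where $b_0=\lceil(C_0+2)d\rceil$. A machine compares the first $b_0+1$ bits of its label with a fresh uniform string from the seed. It sends one bit indicating a match, followed by the other $b-1$ bits of the label. In Step 3, $\hat U(y)$ is replaced by

$$
y+2^{b_0+1}\,\mathbb 1\{\text{match}\}\,(\hat U(y)-y). \tag{3}
$$

Half of the machines are used for Step 1. If $n>d$, the rest form one group with $\delta=\sigma_0$. If $n\le d$, define

$$
x_0=\min(L,b/k),\qquad x_{j+1}=x_j-(1+b-kx_j), \tag{4}
$$

with $b/0=\infty$, and let $x_0,\dots,x_{T-1}$ be the nonnegative terms. Group $j$ uses $\delta=2^{-x_j}$. Group $0$ has $\lfloor m/4\rfloor$ machines, and each other group has $\lfloor m/(4T)\rfloor$. The central machine uses the last group with $x_j\ge-\frac12\log\lambda_{\min}(\tilde\Sigma)$, or group $0$ if there is none.

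**Theorem 3.** *(a) If $m\ge C(d+\ell)$ and $B\ge Cd\ell(d+\ell)$, then*
$$R_{ind}(B)\le C\Big(1+\frac{m(d+qL)}B\Big).$$
*(b) If $m\ge C\sigma_0^{-5}$ and $b\ge1$, then $\bar R_{ind}(b)$ is at most $C$ for $n>d$, at most $C(1+L/b)$ for $n=d$, and at most*
$$C\Big\{\sigma_0^{-2}2^{-2b/k}+\log\Big(2+\frac{L}{1+(b-kL)_+}\Big)\Big\}\qquad\text{for }n<d.$$

Theorems 1 and 3(a) give the first half of (1). Theorem 1 with $B=mb$, together with Theorems 2 and 3(b), gives (2).

**Corollary 3.1.** *Fix any $n<d$ and $\epsilon\in(0,1)$, and let $m\ge C\sigma_0^{-5}$. Then $\bar R_{ind}(b)$ is*

- *at least $c\,\sigma_0^{-\gamma\epsilon}$ if $b\le(d-n-\epsilon)L$;*
- *of order $\log\log(1/\sigma_0)$ if $b=\lceil(d-n)L\rceil$;*
- *at most $C\log(2/\epsilon)$ if $b\ge(d-n+\epsilon)L$.*

**Remark 1.** The matrix $S$ is never transmitted. The label length depends only on the ratio of the volumes of the two ellipsoids. The local sample captures the size of $\Sigma$ in $d-q$ directions, and each of the remaining $q$ directions costs up to $L$ bits.

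## 4. Optimal Adaptive Estimation under Interactive Protocols

In a sequential protocol, the machines of Step 1 can go first, so that later machines know $\tilde\Sigma$. We use the same estimator with one group, $\delta=\sigma_0$ and $S=\tilde\Sigma_\delta/2$. Under a total budget we now take $b'=\lceil C_0d\rceil$.

**Theorem 4.** *For all $B\ge1$, $R_{seq}(B)\ge c(1+md/B)$. Under the conditions of Theorem 3(a), $R_{seq}(B)\le C(1+md/B)$. Under those of Theorem 3(b), $\bar R_{seq}(b)\asymp1$.*

**Remark 2.** If $\Sigma$ is known, one can set $\tilde\Sigma=\Sigma$, and this protocol becomes independent. The gaps in (1) and (2) are therefore entirely costs of adaptation.

**Table 1.** *Orders of the optimal cost and risk.*

| Protocol | Average bits per machine for rate-optimal adaptation | Relative risk at $b=1$, for fixed $d,n$ |
|---|---|---|
| Sequential | $d$ | $1$ |
| Independent, $n>d$ | $d$ | $1$ |
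| Independent, $n=d$ | $d+L$ | $\log(1/\sigma_0)$ |
| Independent, $d-3\le n<d$ | $d+L$ | between $\sigma_0^{-(d-n)/2}$ and $\sigma_0^{-2}$ |
| Independent, $n\le d-4$ | $d+(d-n)L$ | $\sigma_0^{-2}$ |

## 5. Discussion

The three phases reflect what a machine can learn from its own sample. For $n>d$ it can roughly determine the covariance. For $n=d$ it misses one scale, which has a logarithmic price. For $n<d$ it also misses an orientation, which has a polynomial price.

For $d-n\in\{1,2,3\}$ we have not determined the exponent below the threshold. We have also not optimized the dependence on $d$ in (2), the condition $\sigma_0\le(2d)^{-6}$, or the conditions on $m$ and $B$ in Theorem 3. Our estimators use shared randomness, and we make no claim about their computational efficiency.

## 6. Proofs

Besides the $L^2$ Hardy–Littlewood maximal theorem, we use two standard results.

*The van Trees inequality* (Gill and Levit, 1995). Let $a\in[-1,1]^s$ have density $\prod_j\cos^2(\pi a_j/2)$. If an observation with smooth likelihood has Fisher information matrix $\mathcal I(a)$, then

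$$
\mathbb E|\hat a-a|^2\ge\frac{s^2}{\mathbb E\operatorname{tr}\mathcal I(a)+\pi^2s}. \tag{5}
$$

Given $\omega$, each transcript probability below is smooth, and is either everywhere positive or identically zero. Transcripts of the latter kind are omitted from sums. By Jensen's inequality, the expectations in (5) may include $\omega$.

*Gaussian matrices* (Davidson and Szarek, 2001). For a standard Gaussian $N\times N'$ matrix with $N\ge N'$, the largest singular value exceeds $\sqrt N+\sqrt{N'}+x$ with probability at most $e^{-x^2/2}$. The same bound holds for the event that the smallest is below $\sqrt N-\sqrt{N'}-x$.

### 6.1. Proof of Theorem 1

**Lemma 1.** *Let $Y\sim N(M,tI)$, let $Z$ be a randomized function of $Y$ with at most $2^b$ values, and put $u_z(M)=\mathbb P(Z=z)$. Then $t\sum_z|\nabla u_z|^2/u_z\le2b$, and $t\sum_z(\partial_ju_z)^2/u_z\le1$ for each coordinate $j$.*

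The bound $c(1+md/B)$ holds for all sequential protocols and is proved in Section 6.4. It remains to prove the bound $cmqL/B$ for $n\le d$. We set up the argument so that it also serves for Theorem 2.

**A subfamily.** Write $d=p+s$ with $p\ge n-1$ and $s\ge1$. Empty blocks below are ignored. For $a\in[-1,1]^s$, $\Gamma\in\mathbb R^{s\times p}$ and $t>0$, let

$$
V_j=\big(W_j/2,\ \ a\mathbb 1\{j=0\}+\Gamma W_j+\sqrt t\,\xi_j\big),\qquad 0\le j<n,
$$

where $W_j\in\mathbb R^p$ and $\xi_j\in\mathbb R^s$ are independent standard Gaussian vectors. The covariance is $P\operatorname{diag}(I/4,tI)P^\top$, where $P=\begin{pmatrix}I&0\\2\Gamma&I\end{pmatrix}$. Put

$$
\mathcal G=\{\|\Gamma\|_F\le1/2\},\qquad t_0=4\sigma_0^2,\qquad t_1=(2d)^{-8}.
$$

On $\mathcal G$, both $P$ and $P^{-1}$ have operator norm at most $2$. The parameter therefore lies in $\mathcal P_{\sigma_0}$ for $t\in[t_0,t_1]$. Since $L\ge6\log(2d)$,

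$$
\log(t_1/t_0)\ge 2L-10\log(2d)\ge L/3. \tag{6}
$$

Give $a$ the prior in (5). Independently, give $\Gamma$ i.i.d. $N(0,\tau^2)$ entries with $\tau=1/(4d)$. Markov's inequality gives $\mathbb P(\mathcal G)\ge1/2$. Let $\mathcal I_i$ be the Fisher information about $a$ in $Z_i$ given $(\omega,\Gamma)$, and define

$$
I_i(t)=t\,\mathbb E[\mathbb 1_{\mathcal G}\operatorname{tr}\mathcal I_i].
$$

The vectors $v_j=(-2\Gamma^\top e_j,e_j)$ satisfy $\langle v_j,\mu\rangle=a_j$ and $v_j^\top\Sigma v_j=t$. For each fixed $\Gamma$ in $\mathcal G$, an estimator with relative risk $r$ thus yields an estimator of $a$ with mean squared error at most $rst/m$. Information adds over machines. Applying (5) and integrating over $\mathcal G$ gives

$$
\frac{ms}{2r}\le\sum_{i=1}^m I_i(t)+10st,\qquad t_0\le t\le t_1. \tag{7}
$$

**The heat equation.** Fix a machine and condition on $\omega$. Let $\mathbf W=(W_1,\dots,W_{n-1})$. Choose an orthogonal matrix $Q=Q(\mathbf W)$ such that $Q^\top\mathbf W=\binom H0$, where $H$ is square and almost surely invertible. Write

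$$
Q^\top W_0=(w',w),\qquad \Gamma Q=(\Gamma_1,\Gamma_2),
$$

where $w'\in\mathbb R^{n-1}$ and $\Gamma_1$ has $n-1$ columns. Put $D=(\mathbf W,w')$. Given $D$, the variables $a,\Gamma_1,\Gamma_2,w$ are independent. The entries of $\Gamma_1,\Gamma_2$ are i.i.d. $N(0,\tau^2)$, and $w$ is standard Gaussian.

The second blocks of $V_0,\dots,V_{n-1}$ form the $s\times n$ matrix

$$
Y=M+(\Gamma_2w,0)+\sqrt t\,\Xi,\qquad M=(a,\Gamma_1)A,\qquad A=\begin{pmatrix}1&0\\w'&H\end{pmatrix}, \tag{8}
$$

with $\Xi$ standard Gaussian. The transcript is a function of $(D,w,Y)$. Hence

$$
u_z(t,M)=\mathbb P(Z_i=z\mid\omega,D,\Gamma_2,M),
$$

which (8) defines for all $M\in\mathbb R^{s\times n}$, solves $\partial_tu_z=\frac12\Delta_Mu_z$.

Let $F_z=|\nabla_1u_z|^2/u_z$, where $\nabla_1$ is the gradient in the first column of $M$. The parameter $a$ only translates that column, and revealing $D$ cannot decrease Fisher information. Therefore

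$$
I_i(t)\le t\,\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_zF_z\Big]. \tag{9}
$$

Let $f_D$ be the density of $M$ given $D$, and let $\kappa=\|\Delta f_D\|_{L^1}$.

**Lemma 2.** *(a) $\int_0^{t_1}\mathbb P(t\kappa>1)\,dt/t\le C$.*

*(b) Let $\Phi(t,u)$ be smooth on $[t_0,t_1]\times(0,1]$, nondecreasing in $t$ and concave in $u$. If $0\le\sum_z\Phi(t,u_z)\le A_0$ everywhere, then*
$$
\mathbb E\int_{t_0}^{t_1}\mathbb 1\{t\kappa\le1\}\sum_z|\Phi_{uu}(t,u_z)|\,|\nabla_Mu_z|^2\,dt\le3A_0.
$$

On $\{t\kappa\le1\}$, apply Lemma 2(b) with $\Phi=-u\ln u$ and $A_0=b_i$. On the complement, apply Lemmas 1 and 2(a). By (9),

$$
\int_{t_0}^{t_1}I_i(t)\,\frac{dt}t\le Cb_i.
$$

Now take $p=n-1$ and $s=q$, and integrate (7) against $dt/t$. By (6),

$$
cmqL/r\le CB+10qt_1\le C'B. \qquad\square
$$

### 6.2. Proof of Theorem 2

Take $p=d-1$ and $s=1$ in Section 6.1, so that $w\in\mathbb R^k$.

**Lemma 3.** *Let $N\ge1$ and $0<t\le1$. Let $\mathcal S$ be a set of at most $N$ transcripts, which may depend measurably on $(\omega,D,a,\Gamma)$. Then*
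$$
t\,\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{z\in\mathcal S}F_z\Big]\le C(Nt^{k/2})^\gamma.
$$

**The first term.** Apply Lemma 3 to all $2^b$ transcripts at $t=t_0$. By (7) and (9),

$$
\frac m{2r}\le Cm(2^b\sigma_0^k)^\gamma+40\sigma_0^2.
$$

Since $k\gamma\le2$, the last term is absorbed by the preceding one. Thus $r\ge c\,2^{\gamma(kL-b)}$.

**The second term.** Padding shorter transcripts to $\lceil kL\rceil$ bits changes this term by at most a constant factor, so assume $b\ge kL$. Put

$$
K=2^b,\qquad \eta(t)=2+\log(Kt^{k/2}).
$$

On $[t_0,t_1]$, the function $\eta$ is increasing and at least $2$. We claim that

$$
\int_{t_0}^{t_1}\frac{I_i(t)}{\eta(t)}\,\frac{dt}t\le C. \tag{10}
$$

Insert (9) into the integral. Since $s=1$, Lemma 1 gives $t\sum_zF_z\le1$. By Lemma 2(a), the event $\{t\kappa>1\}$ contributes at most $C$. On its complement, divide the transcripts into three classes.

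*Class 1: $Ku_z\le1$.* Take $\Phi=\sqrt{u/K}$, for which $A_0=1$. On this class $|\Phi_{uu}|\ge1/(4u)$. By Lemma 2(b), the contribution is at most $12$.

*Class 2: $1<Ku_z\le4^{\eta}$.* Take $\Phi=K^{-1}(1+Ku)^{1-1/\eta(t)}$. It is nondecreasing in $t$ and concave in $u$, and $A_0=2$. On this class,

$$
|\Phi_{uu}|=\frac1\eta\Big(1-\frac1\eta\Big)\frac{K}{(1+Ku)^{1+1/\eta}}\ge\frac1{2\eta}\cdot\frac1{2u}\cdot(2\cdot4^\eta)^{-1/\eta}\ge\frac1{24\eta u}.
$$

By Lemma 2(b), the contribution is at most $144$.

*Class 3: $Ku_z>4^\eta$.* There are at most $K4^{-\eta}$ such transcripts, and none if this number is below one. By Lemma 3, they contribute at most $C2^{-\gamma\eta(t)}$ to (9). The integral of this bound against $dt/t$ over $[t_0,t_1]$ is at most $C$.

This proves (10). Integrating (7) against $dt/(t\eta(t))$ and using (6), we obtain

$$
r\ge c\int_{t_0}^{t_1}\frac{dt}{t\eta(t)}=\frac{2c\ln2}{k}\ln\frac{\eta(t_1)}{\eta(t_0)}\ge c'\ln\Big(1+\frac{kL/6}{2+k+b-kL}\Big).
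$$

Together with $r\ge c$ from Theorem 1, this gives the second term. $\square$

### 6.3. Proof of Theorem 3

Call the preliminary estimate *good* if $\|\tilde\mu-\mu\|_\Sigma\le1$ and $\Sigma\preceq\tilde\Sigma\preceq2\Sigma$. A good estimate is never reset in Step 1.

**Lemma 4.** *An independent protocol produces a good estimate with probability at least $1-4^{-\ell}$ using either (a) $C(d+\ell)$ machines that send $Cd\ell$ bits each, or (b) $\lfloor m/2\rfloor$ machines that send one bit each, provided $m\ge C(d,n)\sigma_0^{-5}$.*

Define

$$
\Lambda(\delta,\Sigma)=\frac12\sum_{j>d-q}\log(1+\lambda_j/\delta^2).
$$

**Lemma 5.** *There are universal constants $\rho,C_0$ with the following property. Fix a good preliminary estimate, and suppose that $b'\ge C_0d+\Lambda(\delta,\Sigma)$. Whenever $\|y-\mu\|_{\Sigma_\delta}\le3$,*
$$
\|\mathbb E\hat U(y)-\mu\|_{\Sigma_\delta}\le\frac{\|y-\mu\|_{\Sigma_\delta}}{3\sqrt d},\qquad\operatorname{Cov}(\hat U(y))\preceq5\Sigma_\delta.
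$$

The variable (3) has the same mean as $\hat U(y)$. It lies within $\Sigma_\delta$-distance $2^{b_0+1}\rho\sqrt{2d}$ of $y$. So in both settings the bias bound holds and the covariance is at most $K_0\Sigma_\delta$. Here $K_0=5$ under a total budget, and $K_0=K_0(d)\ge5$ under a bandwidth limit.

**The risk of one group.** Condition on a good preliminary estimate, and assume the condition on $b'$ in Lemma 5. The ball in Step 3 contains $\mu$, and $\Sigma_\delta\preceq\tilde\Sigma_\delta\preceq2\Sigma_\delta$. Hence $\|y_j-\mu\|_{\Sigma_\delta}\le2\sqrt2<3$. Also, projection at most doubles the squared $\Sigma_\delta$-distance to $\mu$.

Batch $j$ is independent of $y_j$. Thus $\varepsilon_j=\mathbb E\|y_j-\mu\|^2_{\Sigma_\delta}$ satisfies

$$
\varepsilon_0\le1,\qquad \varepsilon_{j+1}\le2\Big(\frac{\varepsilon_j}{9d}+K_0d\,2^{-j}\Big).
$$

By induction, $\varepsilon_j\le8K_0d\,2^{-j}$. Applying Lemma 5 to the last batch gives, for every $v$,

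$$
\mathbb E\langle v,\hat\mu-\mu\rangle^2\le\Big(\frac{\varepsilon_{J-1}}{9d}+\frac{K_0}{2^{J-1}}\Big)v^\top\Sigma_\delta v\le\frac{8K_0}{m'}\Big(1+\frac{\delta^2}{\lambda_d}\Big)v^\top\Sigma v. \tag{11}
$$

Whether or not the preliminary estimate is good, $|\hat\mu-\mu|^2\le Cnd$. The event that it is not good therefore adds at most $Cmnd\,\sigma_0^{-2}4^{-\ell}\le C$ to the relative risk.

**Part (a).** By Lemma 4(a), Step 1 uses at most half of the machines and half of the budget. We have $\Lambda(\sigma_0,\Sigma)\le q(L+1/2)$, so the label length is sufficient. Moreover $m'\ge1$ and $\delta^2\le\lambda_d$. By (11),

$$
r\le Cm/m'\le C'(1+mb'/B).
$$

**Part (b).** If $n>d$, then $\Lambda=0$ and (11) gives $r\le C$.

Let $n\le d$. Put $\alpha=-\frac12\log\lambda_d\in[0,L]$ and $\tilde\alpha=-\frac12\log\lambda_{\min}(\tilde\Sigma)$. For a good estimate, $\alpha-1/2\le\tilde\alpha\le\alpha$. For $x\ge0$,

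$$
\Lambda(2^{-x},\Sigma)\le kx+(x-\alpha)_++q/2. \tag{12}
$$

Lemma 5 applies to the selected group provided $\Lambda\le b+2d$. There are two cases.

If $x_0<\tilde\alpha$, group $0$ is selected. Then (12) is at most $b+q/2$, and $\delta^2/\lambda_d\le4^{L-x_0}$.

Otherwise the selected index satisfies $x_j\ge\alpha-1/2$ and $x_{j+1}<\alpha$. By (4), $(x_j-\alpha)_+\le1+b-kx_j$. Thus (12) is at most $b+1+q/2$, and $\delta^2/\lambda_d\le2$.

The selection depends only on the preliminary estimate, so (11) gives

$$
r\le C(4^{L-x_0}+T).
$$

If $k=0$, then $x_0=L$ and $T\le1+L/b$. If $k\ge1$, then $4^{L-x_0}\le1+\sigma_0^{-2}2^{-2b/k}$. In this case the gaps $g_j=x_j-x_{j+1}$ satisfy $g_0=1+(b-kL)_+$ and $g_{j+1}=(k+1)g_j$. Hence $T\le1+\log(1+L/g_0)$. $\square$

### 6.4. Proof of Theorem 4

For the lower bound, take $\Sigma=\sigma_0^2I$ and give $\mu$ the prior in (5), with $s=d$. Given the seed and the earlier transcripts, $Z_i$ is a randomized function of that machine's $V_0$. Lemma 1 and the chain rule for Fisher information give $\sigma_0^2\operatorname{tr}\mathcal I\le\min(2B,md)$. Since $\pi^2d\sigma_0^2\le1$, (5) yields

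$$
r\ge\frac{md}{\min(2B,md)+1}\ge c\Big(1+\frac{md}B\Big).
$$

For the upper bounds, condition on a good preliminary estimate. Then $S=\tilde\Sigma_\delta/2\preceq\Sigma_\delta$, and the volume ratio in (14) below is exactly $(\sqrt2\rho)^d$. The proof of Lemma 5 therefore applies with $\Lambda$ replaced by $0$. Both bounds follow from (11). $\square$

### 6.5. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $G=(Y-M)/\sqrt t$ and $g_z=\mathbb E[G\mid Z=z]=\sqrt t\,\nabla u_z/u_z$. By Jensen's inequality,

$$
e^{|g_z|^2}\le\mathbb E[e^{\langle g_z,G\rangle}\mid Z=z]\le e^{|g_z|^2/2}/u_z.
$$

Hence $\sum_zu_z|g_z|^2\le2\sum_zu_z\ln(1/u_z)\le2b$. The coordinate bound follows from $\mathbb E[(\mathbb E[G_j\mid Z])^2]\le1$. $\square$

*Proof of Lemma 2(a).* The density of $(a,\Gamma_1)$ is continuously differentiable, and each of its weak second partial derivatives has $L^1$ norm at most $Cd^2$. In these variables, $\Delta_M$ acts on each of the $s$ rows as a second-order operator. Its coefficient matrix is positive definite with trace $\|A^{-1}\|_F^2$, so the absolute values of its entries sum to at most $n\|A^{-1}\|_F^2$. Therefore

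$$
\kappa\le Cd^4\|A^{-1}\|_F^2\le Cd^4(1+|w'|^2)(1+\|H^{-1}\|_F^2).
$$

The quantity $\|H^{-1}\|_F^2=\operatorname{tr}(\mathbf W^\top\mathbf W)^{-1}$ is the sum of the inverse squared distances from each column of $\mathbf W$ to the span of the others. Each distance is stochastically at least $|N(0,1)|$. A union bound gives $\mathbb P(\|H^{-1}\|_F>x)\le d^{3/2}/x$, and so $\mathbb E\|H^{-1}\|_F^{1/2}\le2d^{3/4}$.

Since $w'$ is standard Gaussian and independent of $H$, we get $\mathbb E\kappa^{1/4}\le Cd^2$. By Markov's inequality, the integral is at most $4t_1^{1/4}\mathbb E\kappa^{1/4}\le C$.

*Proof of Lemma 2(b).* Condition on $(\omega,D,\Gamma_2)$, so that $M$ has density $f_D$. The function $\Psi=\sum_z\Phi(t,u_z)$ is smooth and satisfies

$$
\Big(\partial_t-\frac12\Delta\Big)\Psi\ge\frac12\sum_z|\Phi_{uu}(t,u_z)|\,|\nabla u_z|^2.
$$

Multiply by $f_D$ and integrate over $M$ and over $t_0\le t\le\min(t_1,1/\kappa)$, if this interval is nonempty. The time derivative contributes at most $A_0$. After two integrations by parts, the Laplacian contributes at most $\frac12\kappa^{-1}\cdot A_0\kappa=A_0/2$. To justify these steps, first multiply $f_D$ by a smooth compactly supported cutoff, then dilate the cutoff and use Fatou's lemma. $\square$

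### 6.6. Proof of Lemma 3

Condition on $(\omega,D,\Gamma_1)$, and put $\beta=\Gamma_2^\top\sim N(0,\tau^2I_k)$. By (8),

$$
u_z=u_z(a,\beta)=\mathbb E_{w,\xi}\,g_z\big(w,\ a+\langle\beta,w\rangle+\sqrt t\,\xi\big),
$$

where $\xi\sim N(0,1)$. The functions $g_z(w,y)\ge0$ sum to one and do not depend on $(a,\beta)$. Let primes denote derivatives in $a$. Then $F_z=F(u_z)$, where $F(u)=(u')^2/u$ with $0/0=0$. The functional $F$ is subadditive on nonnegative functions.

**Step 1: Truncation.** Split $g_z$ according to whether $|y|\le|w|+2$. On $\mathcal G$ we have $|\beta|\le1$, and always $|a|\le1$. So $|y|>|w|+2$ forces $t\xi^2>1$. Using $u'=t^{-1/2}\mathbb E[\xi g]$ and the Cauchy–Schwarz inequality, the outer parts contribute at most

$$
t^{-1}\mathbb E[\xi^2\mathbb 1\{t\xi^2>1\}]\le\mathbb E\xi^4=3
$$

to $\sum_zF_z$. From now on, $g_z$ and $u_z$ denote the inner parts, with $a$ ranging over $\mathbb R$. They satisfy

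$$
\sum_zu_z\le1,\qquad\sum_z\mathbb E_w\int g_z(w,y)^2\,dy\le2\sqrt k+4.
$$

**Step 2: Smoothing.** Take Fourier transforms in $a$ and in $y$:

$$
\hat u_z(\nu,\beta)=e^{-t\nu^2/2}\,\mathbb E_w\big[\hat g_z(w,\nu)e^{i\nu\langle\beta,w\rangle}\big].
$$

With $\tilde w$ an independent copy of $w$,

$$
\begin{aligned}
\mathbb E_\beta|\hat u_z(\nu,\beta)|^2&=e^{-t\nu^2}\,\mathbb E\big[\hat g_z(w,\nu)\overline{\hat g_z(\tilde w,\nu)}\,e^{-\tau^2\nu^2|w-\tilde w|^2/2}\big]\\
&\le e^{-t\nu^2}(1+\tau^2\nu^2)^{-k/2}\,\mathbb E_w|\hat g_z(w,\nu)|^2.
\end{aligned} \tag{13}
$$

The inequality uses $2|xy|\le|x|^2+|y|^2$ and the identity $\sup_w\mathbb E_{\tilde w}e^{-h|w-\tilde w|^2/2}=(1+h)^{-k/2}$ for $h\ge0$.

**Step 3: Removing the denominator.** Define the sublinear operator

$$
\mathcal Mf(a)=\sup_{h\ne0}h^{-2}|f(a+h)-f(a)-hf'(a)|.
$$

If $f\ge0$, then $f(a)+hf'(a)+h^2\mathcal Mf(a)\ge0$ for all $h$. The discriminant of this quadratic is nonpositive, so $F(f)\le4\mathcal Mf$. Taylor's formula and the maximal theorem give $\|\mathcal Mf\|_{L^2}\le C\|f''\|_{L^2}$.

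Fix a real Schwartz function $\varphi$ with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on $[-1,1]$. Treating $|h|\le|a|/2$ and $|h|>|a|/2$ separately shows that $\mathcal M\varphi(a)\le C/(1+a^2)$. For $\nu_0\ge1$, put $\varphi_0(a)=\nu_0\varphi(\nu_0a)$ and write $u_z=\varphi_0*u_z+u_z^{hi}$.

The low-frequency parts satisfy, pointwise,

$$
\sum_z\mathcal M(\varphi_0*u_z)\le(\mathcal M\varphi_0)*\sum_zu_z\le\|\mathcal M\varphi_0\|_{L^1}\le C\nu_0^2.
$$

For the high-frequency parts, (13) and Plancherel's theorem give

$$
\sum_z\mathbb E_\beta\|\mathcal Mu_z^{hi}\|_{L^2}^2\le C\sup_{\nu\ge\nu_0}\nu^{4-k}e^{-t\nu^2}.
$$

Also, $\sum_{z\in\mathcal S}\mathcal Mu_z^{hi}\le\sqrt N\,\big(\sum_z(\mathcal Mu_z^{hi})^2\big)^{1/2}$ pointwise, and the density of $a$ is at most one. Adding back the outer parts, we obtain

$$
\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{z\in\mathcal S}F_z\Big]\le C\Big(\nu_0^2+\sqrt N\sup_{\nu\ge\nu_0}\nu^{2-k/2}e^{-t\nu^2/2}\Big).
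$$

If $k\ge4$, take $\nu_0=N^{1/k}$, which gives the bound $CN^{2/k}$. If $k\le3$, take $\nu_0=1$, which gives $C\sqrt N\,t^{k/4-1}$. Multiplying by $t$ proves the lemma. $\square$

### 6.7. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* For the covariance, it suffices to obtain an estimate between $\frac23\Sigma$ and $\frac43\Sigma$ and multiply it by $3/2$.

(a) Each machine truncates the coordinates of $V_0$ at $\pm(\sqrt n+C\ell)$ and rounds them to precision $\sigma_0/(100d)$. This takes $Cd\ell$ bits. By Gaussian tail bounds and the singular value bounds, the following hold with probability at least $1-4^{-\ell}$:

- no truncation occurs;
- the unrounded sample mean is within $1/2$ of $\mu$ in $\|\cdot\|_\Sigma$;
- the unrounded sample covariance lies between $0.9\Sigma$ and $1.1\Sigma$.

After whitening by $\Sigma$, rounding moves each vector by at most $0.01$. It therefore changes the mean, and the sample standard deviation in every direction, by at most $0.01$.

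(b) Divide the machines evenly among the coordinates of $V_0$ and the entries of $V_0V_0^\top$. Each machine truncates its assigned quantity to $[-C\ell,C\ell]$ and rounds it randomly, without bias, to an endpoint. Hoeffding's inequality and Gaussian tail bounds show that, with probability at least $1-4^{-\ell}$, all first and second moments are estimated to within $C\ell^{3/2}/\sqrt m$. For $m\ge C(d,n)\sigma_0^{-5}$, this error is a sufficiently small multiple of $\sigma_0^2$. $\square$

*Proof of Lemma 5.* Write $\|\cdot\|=\|\cdot\|_{\Sigma_\delta}$, $\mathcal E_{loc}=\mathcal E(V',S)$ and $\mathcal E_y=\mathcal E(y,\rho^2\tilde\Sigma_\delta)$.

Given $(V',S)$, the selected position $U$ is uniform on $\mathcal E_{loc}$, and its time is exponential with mean $1/\operatorname{vol}(\mathcal E_{loc})$. Thus

$$
\mathbb EU=\mu,\qquad\operatorname{Cov}(U)=\Sigma_\delta+\tfrac d{d+2}\mathbb ES\preceq2\Sigma_\delta.
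$$

If $U\in\mathcal E_y$, a decoding error requires an earlier point in $\mathcal E_y\setminus\mathcal E_{loc}$ with the same label. The process outside $\mathcal E_{loc}$ is independent of the selected point. Hence

$$
\mathbb P\big(\hat U(y)\ne U,\ U\in\mathcal E_y\mid V',S\big)\le2^{-b'}\frac{\operatorname{vol}(\mathcal E_y)}{\operatorname{vol}(\mathcal E_{loc})}. \tag{14}
$$

**Step 1: The volume ratio.** Put $p=d-q$. Work in an eigenbasis of $\Sigma$, and write $(V_1,\dots,V_p)=\Sigma^{1/2}G$, with $G$ a standard Gaussian $d\times p$ matrix. Then

$$
\|U-\mu\|\le\|V'-\mu\|+\|G\|_{op}+\sqrt d. \tag{15}
$$

Let $\rho\ge16$ and $\epsilon=e^{-\rho^2d/32}$. The singular value bounds with $x=\rho\sqrt d/4$ show that, outside an event of probability $2\epsilon$, both $U\in\mathcal E_y$ and $\|G\|_{op}\le\rho\sqrt d$.

Let $G_1$ consist of the first $p$ rows of $G$. When $\|G\|_{op}\le\rho\sqrt d$,

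$$
\begin{aligned}
\det S&=\delta^{2q}\det\big(\delta^2I_p+d^{-1}G^\top\Sigma G\big)\\
&\ge\delta^{2q}(\rho^2d)^{-p}\det(G^\top\Sigma_\delta G)\\
&\ge\delta^{2q}(\rho^2d)^{-p}\det(G_1)^2\prod_{j\le p}(\lambda_j+\delta^2).
\end{aligned}
$$

The variable $\det(G_1)^2$ is a product of independent $\chi_1^2,\dots,\chi_p^2$ variables. We have $\sup_j\mathbb E(\chi_j^2/j)^{-1/4}<\infty$ and $p!\ge d^pe^{-d}$. By Markov's inequality, $\det(G_1)^2\ge d^pe^{-C_\rho d}$ outside a further event of probability $\epsilon$, where $C_\rho$ depends only on $\rho$. When both bounds on $G$ hold,

$$
\frac{\operatorname{vol}(\mathcal E_y)}{\operatorname{vol}(\mathcal E_{loc})}=\rho^d\Big(\frac{\det\tilde\Sigma_\delta}{\det S}\Big)^{1/2}\le2^{C'_\rho d+\Lambda(\delta,\Sigma)}.
$$

If $C_0$ is large enough in terms of $\rho$, (14) now gives $\mathbb P(\hat U(y)\ne U)\le4\epsilon$.

**Step 2: The covariance.** By (15) and $\hat U(y)\in\mathcal E_y$, we have $\mathbb E\|\hat U(y)-U\|^4\le C\rho^4d^2$. The Cauchy–Schwarz inequality gives

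$$
\mathbb E\|\hat U(y)-U\|^2\le C\rho^2d\,e^{-\rho^2d/64}\le\frac1{9d} \tag{16}
$$

for all $d$, once $\rho$ is a sufficiently large universal constant. This fixes $\rho$ and then $C_0$. It follows that $\operatorname{Cov}(\hat U(y))\preceq(4+2/9)\Sigma_\delta$.

**Step 3: The bias.** Use coordinates in which $\Sigma_\delta=I$, and define

$$
g(v)=\mathbb E[\hat U(y)-U\mid V'-y=v].
$$

The matrix $S$ is independent of $V'$, and the law of the labeled process is translation invariant. So $g$ depends on neither $y$ nor $\mu$. Reflection about $y$ shows that $g$ is odd, and $g$ grows at most linearly.

The bias of $\hat U(y)$ is $\psi(\mu-y)$, where $\psi(h)=\mathbb Eg(h+\xi)$ and $\xi\sim N(0,I)$. Since $g$ is odd, $\psi(0)=0$. The derivative of $\psi$ in a unit direction $e$ is $\mathbb E[g(h+\xi)\langle\xi,e\rangle]$. By (16), for $|h|\le3$ its norm is at most

$$
\big(\mathbb E|g(h+\xi)|^2\big)^{1/2}\le\frac1{3\sqrt d}.
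$$

Integrating along the segment from $0$ to $\mu-y$ completes the proof. $\square$
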